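\documentclass[12pt,a4paper]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm,enumerate,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\X}{\mathbf{X}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{The accuracy of the weighted bootstrap for goodness-of-fit testing: Sharp rates from combinatorial discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kojadinovic and Yan showed that a \emph{multiplier} process is asymptotically an independent copy of the empirical process with estimated parameters. We determine how accurate this copy is. For any uniformly bounded indexing class and any smooth model with a light-tailed influence function, the multiplier process can be coupled with an exact independent copy to within $(1+D_n)/\sqrt n$ in the uniform norm, up to a power of $\log n$. Here $D_n$ is the \emph{combinatorial discrepancy} of the class on $n$ points. No entropy condition or density is required. For every class, this order is attained in a one-parameter model, again up to logarithms. For classes of VC type with covering exponent $u$, the resulting rate is $n^{-1/\max(u,2)}$, whereas the best earlier general rate that we know of is $n^{-1/(4+2u)}$. We also obtain rates of convergence to the Gaussian limit and bounds on the level error of multiplier tests.
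\end{abstract}

\section{Introduction}

Let $\X=(X_1,\dots,X_n)$ be a random sample from a distribution $P$ on $\R^d$, and let $\mathcal M=\{P_\theta:\theta\in\mathcal O\}$ be a model indexed by an open set $\mathcal O\subset\R^p$. Many tests of
$$
H_0:P\in\mathcal M\qquad\mbox{against}\qquad H_1:P\notin\mathcal M
$$
are built on the process
\begin{equation}\label{Fn}
\Fb_nf=\sqrt n(\Pn f-P_{\theta_n}f),\qquad f\in\FF,
\end{equation}
where $\Pn$ is the empirical measure, $\theta_n$ is an estimator and $\FF$ is a class of functions. Indicators of lower-left orthants lead to the Kolmogorov--Smirnov and Cram\'er--von Mises statistics. Half-spaces, balls and smooth functions are other common choices.

The null limit of~(\ref{Fn}) depends on the model (Durbin, 1973), so critical values are usually found by resampling. The parametric bootstrap (Stute et al., 1993) refits the model at each replication. Following Burke (2000), Kojadinovic and Yan (2012) avoid this cost by simulating
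\begin{equation}\label{mult}
\Fb_n''f=\Gn''f-\Gn''\psi_{\theta_n}^\top\dot P_{\theta_n}f,\qquad
\Gn''=\frac1{\sqrt n}\sum_{i=1}^n(Z_i-\bar Z)\delta_{X_i}.
\end{equation}
Here the $Z_i$ are random multipliers with average $\bar Z$, $\psi_\theta$ is the influence function of the estimator, and $\dot P_\theta f$ is the gradient of $P_\theta f$. Their main result, Proposition~1 of that paper, is that under $H_0$, for a Donsker class, $(\Fb_n,\Fb_n'')$ converges weakly to a pair of independent copies of one Gaussian process. It gives no rate.

Rates are known in several related settings without estimated parameters. For half-lines, Horv\'ath et al.\ (2000) extended the $n^{-1/2}\log n$ coupling of Koml\'os et al.\ (1975) to the weighted bootstrap. In higher dimensions, Massart (1989) and Rio (1994) coupled the empirical process with a Brownian bridge at the rate $n^{-1/(2d)}$, up to logarithms, under regularity conditions on the distribution and on the geometry of the class. Beck (1985) used the theory of irregularities of distribution to show that this exponent is optimal for balls and the uniform distribution. For arbitrary $P$, the usual assumption is that $\FF$ is of VC type, that is,
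\begin{equation}\label{VC}
\sup_Q N\{\varepsilon,\FF,L_2(Q)\}\le(A/\varepsilon)^u,\qquad 0<\varepsilon\le1,
\end{equation}
where $N$ is the covering number and $Q$ ranges over finitely supported distributions. Berthet and Mason (2006) then obtained a Gaussian coupling at the rate $n^{-1/(2+5u)}$. The closest work to ours is that of Cattaneo et al.\ (2026), who couple the bootstrap process with an independent copy of the empirical process. Their rate is $n^{-1/(6+2u)}$ when two moments are matched, and $n^{-1/(4+2u)}$ for Efron's bootstrap and for multipliers with third moment one, all up to logarithms. They also allow unbounded envelopes and non-identically distributed data, which we do not consider. Finally, Chernozhukov et al.\ (2026) and Lopes and Masini (2026) proved bounds of order nearly $n^{-1/2}$ over high-dimensional rectangles with arbitrary covariance. Such bounds control the law of a supremum, but not that of the whole process.

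In this paper we identify, for every bounded class, the worst-case rate in the result of Kojadinovic and Yan up to logarithmic factors. It is governed by the discrepancy
\begin{equation}\label{Dn}
D_n=\max_{m\le n}\ \sup_{x_1,\dots,x_m\in\R^d}\ \min_{\epsilon\in\{-1,1\}^m}\ \sup_{f\in\FF}\Big|\sum_{i=1}^m\epsilon_if(x_i)\Big|.
\end{equation}
The size of an empirical process is measured by random signs. The error made in bootstrapping it turns out to be measured by the best signs. Under~(\ref{VC}), this gives the rate $n^{-1/\max(u,2)}$, with no condition on the third moment of the multipliers and no change to the procedure.

Several ideas in the proofs are borrowed. Coupling martingales through the square roots of their covariations is due to Eldan et al.\ (2020). Repeated halving of a sample is the standard route from discrepancy to $\varepsilon$-approximations (Matou\v sek et al., 1993). The passage from discrepancy to Euclidean geometry is a theorem of Dadush et al.\ (2018), and our lower bound uses a variant of the partial coloring method (see Matou\v sek, 1999).

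Section~2 states the results and discusses their assumptions. Section~3 specializes them to familiar classes. The proofs are in the two appendices.

\section{The accuracy of the weighted bootstrap}

We use the notation of van der Vaart and Wellner (1996). In particular, $\Gn=\sqrt n(\Pn-P)$ and $\|z\|_\FF=\sup_{f\in\FF}|zf|$. The Euclidean norm is denoted by $|\cdot|$, and $n\ge3$ throughout.

The functions in $\FF$ are Borel and bounded by one. The class is pointwise measurable: each $f\in\FF$ is the pointwise limit of a sequence from a fixed countable subclass $\FF_0$. It may depend on $n$. The multipliers are i.i.d.\ and independent of $\X$, with mean 0, variance 1 and $Ee^{t|Z_1|}<\infty$ for some $t>0$. Normal multipliers and random signs both qualify.

\subsection{Theoretical results}

Fix $\theta_0\in\mathcal O$ and $K\ge1$ such that $B=\{\theta:|\theta-\theta_0|\le1/K\}\subset\mathcal O$, and write $\psi=\psi_{\theta_0}$. Our assumptions are quantitative forms of those of Kojadinovic and Yan (2012):
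\begin{enumerate}[({B}1)]
\item the map $\theta\mapsto P_\theta\in\ell^\infty(\FF)$ is Fr\'echet differentiable on $B$ and, for $\theta\in B$ and $f\in\FF$,
$$|\dot P_\theta f|\le K,\qquad|\dot P_\theta f-\dot P_{\theta_0}f|\le K|\theta-\theta_0|;$$
\item there is a function $\bar\psi$ with $P\bar\psi^4\le K$ such that $|\psi|\le\bar\psi$ and $|\psi_\theta-\psi|\le\bar\psi\,|\theta-\theta_0|$ for $\theta\in B$;
\item $\Pr(\sqrt n|\theta_n-\theta_0|>K\log n)\le Kn^{-1/2}$;
\item $P=P_{\theta_0}$ and $\Pr\{|\sqrt n(\theta_n-\theta_0)-\Gn\psi|>Kn^{-1/2}\log^2n\}\le Kn^{-1/2}$.
\end{enumerate}
Let $b_n\ge1$ be any number such that
\begin{equation}\label{bn}
P\{|\psi|^2\1(|\psi|>b_n)\}\le b_n^2\,n^{-3/2}.
\end{equation}
When $\psi$ has light tails, $b_n$ can be taken of the order of a power of $\log n$. Set
\begin{equation}\label{rn}
r_n=\frac{(D_n+b_n)\log^7n}{\sqrt n},\qquad
\bar r_n=\sum_{k\ge0}\frac{(D_{2^kn}+b_n)\log^7(2^kn)}{\sqrt{2^kn}}.
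\end{equation}

The constants $c,C>0$ depend only on $K$, $p$ and the law of $Z_1$. In particular, they do not otherwise depend on $n$, $d$, $\FF$ or $P$. For a random variable $R\ge0$, we write $R=O_*(r)$ if
$$
\Pr(R>Cr\mid\X)\le Cn^{-1/2}\quad\mbox{with probability at least }1-Cn^{-1/2}.
$$
This implies $\Pr(R>Cr)\le2Cn^{-1/2}$. All couplings are constructed on an extension of the probability space. The propositions are proved in Appendix~\ref{proofs}.

\begin{prop}\label{copy}
Under (B1)--(B4), there is a sample $\tilde\X$ of size $n$ from $P$, independent of $\X$, such that the process~(\ref{Fn}) computed from $\tilde\X$, denoted by $\tilde\Fb_n$, satisfies
$$
\|\Fb_n''-\tilde\Fb_n\|_\FF=O_*(r_n).
$$
\end{prop}

The class need not be Donsker in Proposition~\ref{copy}. When it is, we can also compare both processes with the limit $f\mapsto\G_Pf-\G_P\psi^\top\dot P_{\theta_0}f$, where $\G_P$ is a $P$-Brownian bridge. The first bound below does not require $H_0$.

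\begin{prop}\label{gauss}
Let $\FF$ be $P$-Donsker and assume (B1)--(B3). There are copies $\Fb$ and $\Fb'$ of the limit process, with $\Fb'$ independent of $(\X,\Fb)$, such that
$$
\|\Fb_n''-\Fb'\|_\FF=O_*(\bar r_n).
$$
If (B4) also holds, then $\|\Fb_n-\Fb\|_\FF=O_*(\bar r_n)$.
\end{prop}

For the converse, fix distinct points $x',x''\in\R^d$. To each set $S$ of at most $n$ other points, associate the model
\begin{equation}\label{model}
P_\theta=\frac1{2n}\sum_{x\in S}\delta_x+w\{\theta\delta_{x'}+(1-\theta)\delta_{x''}\},\qquad w=1-\frac{|S|}{2n},\quad\theta\in(0,1),
\end{equation}
with true value $\theta_0=1/2$. Put $\psi=(\1_{\{x'\}}-\1_{\{x''\}})/(2w)$ and $\psi_\theta=\psi+1/2-\theta$. Let $\theta_n$ be the moment estimator $1/2+\Pn\psi$, reset to $1/2$ if it leaves $(0,1)$. Since $|\psi|\le1$, Hoeffding's inequality shows that (B1)--(B4) hold with an absolute constant $K$, and we may take $b_n=1$. Let $\rho_n$ be the supremum over $S$ of the Prokhorov distance, for the norm $\|\cdot\|_\FF$, between the laws of $\Fb_n$ and $\Fb_n''$.

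\begin{prop}\label{lower}
For every class $\FF$ and every $n\ge3$,
$$
c\min\Big(1,\frac{D_n}{\sqrt n\log^2n}\Big)-\frac{\log n}{\sqrt n}\ \le\ \rho_n\ \le\ C\,\frac{(D_n+1)\log^7n}{\sqrt n}.
$$
The lower bound remains true if $\Fb_n''$ is replaced by the limit process in the definition of $\rho_n$. Moreover, $\rho_n\ge1/(2\sqrt n)$ if some $f\in\FF$ vanishes at $x'$ and $x''$ and equals one somewhere.
\end{prop}

Together, the three propositions give a characterization. Fix a class $\FF$ and $a\in(0,1/2]$, and ignore powers of $\log n$. The multiplier approximation holds at the rate $n^{-a}$, uniformly over the models that satisfy (B1)--(B4) and $|\psi|\le K$ for a fixed large $K$, \emph{if and only if} $D_n=O(n^{1/2-a})$. In that case the series $\bar r_n$ is dominated by a geometric one, and the Gaussian limit is approached at the same rate.

\subsection{The goodness-of-fit procedure}

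Let $\phi$ be a Lipschitz functional on $\ell^\infty(\FF)$ for which the statistics below are measurable. The test of Kojadinovic and Yan runs as follows.
\begin{enumerate}
\item Fit the model once and compute $T_n=\phi(\Fb_n)$.
\item For $k=1,\dots,N$, draw new multipliers and compute $T_n^{(k)}=\phi(\Fb_n'')$.
\item Reject $H_0$ at level $\alpha$ if $\hat p=N^{-1}\sum_{k=1}^N\1(T_n^{(k)}\ge T_n)\le\alpha$.
\end{enumerate}

\begin{prop}\label{level}
Let $\FF$ be $P$-Donsker and assume (B1)--(B4). Suppose that the c.d.f.\ $H$ of $\phi(\Fb)$ is continuous and that $\max(H,1/8)$ is Lipschitz. Then, for all $N\ge1$ and $\alpha\in(0,1/2]$,
$$
\Big|\Pr(\hat p\le\alpha)-\frac{\lfloor N\alpha\rfloor+1}{N+1}\Big|\le C'\bar r_n+e^{-N/8},
$$
where $C'$ depends on $C$ and on the two Lipschitz constants.
\end{prop}

The condition on $H$ holds whenever $\phi$ is a continuous seminorm and $\phi(\Fb)$ is not almost surely zero. Indeed, $H$ is then positive and log-concave on $(0,\infty)$, and $H(0)=0$ (see Bogachev, 1998). For orthants, a light-tailed $\psi$ and $N\ge\sqrt n$, every test of this kind thus has level error $n^{-1/2}$ up to logarithms, in any fixed dimension. This includes the Kolmogorov--Smirnov test and tests of Cram\'er--von Mises type with a fixed integrating measure. For larger classes, a particular statistic can be approximated faster than the process, as the results on suprema quoted in the introduction indicate.

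\subsection{About the assumptions}

Assumption (B1) holds for all classes bounded by one if $P_\theta$ has a density that is twice continuously differentiable in $\theta$, with derivatives locally dominated by an integrable function. Assumption (B2) is the Lipschitz condition that Kojadinovic and Yan suggest for checking their own assumptions, with four moments in place of two.

Suppose that $\theta_n$ is a twice continuously differentiable function of the sample mean of a vector $t(X_i)$ with four moments. This covers the usual moment estimators and maximum likelihood in regular exponential families. By the Berry--Esseen theorem, $|\Gn t|\le\log n$ outside an event of probability $O(n^{-1/2})$, and Taylor's formula gives (B3) and (B4) under $H_0$. See Bhattacharya and Ghosh (1978) for expansions of this kind for more general estimators.

If $P\exp(|\psi|^\beta)<\infty$ for some $\beta>0$, then (\ref{bn}) holds with $b_n=O(\log^{1/\beta}n)$. If only $P|\psi|^s<\infty$, it holds with $b_n=O(n^{3/(2s)})$. For half-spaces and balls with $d\ge2$, six moments are thus enough to give the rate listed in the next section.

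The results have two limitations. First, the logarithmic factors are not optimized, and the upper bounds say nothing when $D_n$ is within a factor $\log^7n$ of $\sqrt n$. The qualitative theorem of Kojadinovic and Yan still covers such classes if they are Donsker. Second, Proposition~\ref{lower} concerns the worst model at each sample size, and a particular distribution may allow a faster rate.

\section{Illustration}

The following table lists the rates that Propositions~\ref{copy} and~\ref{gauss} give for a light-tailed $\psi$. Powers of $\log n$ and constants depending on the class are omitted. The rates hold for every $P$.

\begin{center}
\begin{tabular}{lll}
\toprule
Class & Bound on $D_n$ & Rate\\
\midrule
Orthants or rectangles in $\R^d$ & $1$ & $n^{-1/2}$\\
Half-spaces or balls in $\R^d$, $d\ge2$ & $n^{1/2-1/(2d)}$ & $n^{-1/(2d)}$\\
Sets of VC dimension $v\ge2$ & $n^{1/2-1/(2v)}$ & $n^{-1/(2v)}$\\
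Functions satisfying (\ref{VC}) & $n^{1/2-1/\max(u,2)}$ & $n^{-1/\max(u,2)}$\\
H\"older ball of order $s\in(d/2,d)$ on $[0,1]^d$ & $n^{1-s/d}$ & $n^{1/2-s/d}$\\
\bottomrule
\end{tabular}
\end{center}

The first three bounds on $D_n$ are classical (Matou\v sek et al., 1993; Matou\v sek, 1995; Matou\v sek, 1999, Chapters 4 and 5). The last two follow from standard arguments, recalled in Appendix~\ref{disc}.

By Proposition~\ref{lower}, the exponents in the first, second and last rows cannot be improved. For the second row this uses the lower bound of Alexander (1990) on the discrepancy of half-spaces, which carries over to balls. Half-spaces satisfy~(\ref{VC}) with $u=2d$, by the packing lemma (Matou\v sek, 1999, Chapter 5), so the fourth row is optimal at these values of $u$. For half-planes and an arbitrary distribution, for instance, the earlier general rate $n^{-1/12}$ is replaced by the optimal $n^{-1/4}$.

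\appendix

\section{Proofs of the propositions}\label{proofs}

Let $V$ be a finite-dimensional normed space. Square matrices carry the operator norm, $y^{\otimes2}=yy^\top$, and $[U]_s=(E\|U\|^s)^{1/s}$. The letter $g$ denotes a standard normal vector, and $\gamma(\Sigma)$ is the centered normal law with covariance $\Sigma$. Put $q=2\log n$ and $\ell_m=q+\log(2m)$. Let $W$ be the Wasserstein distance of order $q$ on $V$.

For a linear map $R:\R^r\to V$, a fixed $r\times r$ matrix $\Phi$ and $s\ge1$,
\begin{equation}\label{gaussian}
[R\Phi g]_s\le\|\Phi\|\,[Rg]_s\le C\sqrt s\,\|\Phi\|\,E\|Rg\|.
\end{equation}
The first inequality follows by adding an independent normal vector with covariance $\|\Phi\|^2I-\Phi\Phi^\top$ and using Jensen's inequality. The second follows from Gaussian concentration. We also use repeatedly that optimal couplings can be chosen measurably (Villani, 2009, Corollary 5.22). Hence the distance $W$ between two laws is at most the $L_q$ norm of the distance between the corresponding conditional laws.

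Three results are quoted from the literature. Their constants are absolute.
\begin{enumerate}[({R}1)]
\item (Dadush et al., 2018.) Let $\mathcal N$ be a norm on $\R^m$, with standard basis $e_1,\dots,e_m$. Suppose that every $I\subset\{1,\dots,m\}$ admits signs with $\mathcal N(\sum_{i\in I}\epsilon_ie_i)\le D$. Then there is an invertible matrix $T$ with $\max_i|Te_i|\le1$ and $E\mathcal N(T^{-1}g)\le CD\log^{5/2}(2m)$. This is their factorization bound for hereditary discrepancy in an arbitrary norm.

\item (Tropp, 2012, Theorem 1.4; Mackey et al., 2014, Corollary 10.3.) Let $A_1,\dots,A_m$ be random symmetric $r\times r$ matrices of norm at most one. Suppose either that they are independent and centered, or that $A_i=A_{i,\pi(i)}$, where $\pi$ is a uniform permutation and $(A_{ij})$ is a deterministic array with zero sum. With $v=\|\sum_iEA_i^2\|$,
$$\Pr\Big(\Big\|\sum_iA_i\Big\|\ge t\Big)\le2r\exp\{-ct^2/(v+t)\},\qquad t>0.$$

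\item (Mendelson and Vershynin, 2003, Theorem 1.) Say that $x_1,\dots,x_m$ are $t$-shattered if there are levels $s_i$ such that, for all signs $\epsilon_i$, some $f\in\FF$ has $\epsilon_i\{f(x_i)-s_i\}\ge t$ for every $i$. If $0<t<1$ and no $n$ points are $ct$-shattered, then $N\{t,\FF,L_2(Q)\}\le(2/t)^{Cn}$ for every distribution $Q$.
\end{enumerate}

We need four lemmas. The first shows that the square root of a random sum of matrices fluctuates by only a logarithm, whatever the spectrum of its mean.

\begin{lem}\label{root}
Let $M_1,\dots,M_m$ be random positive semidefinite $r\times r$ matrices of trace at most one, with $r\le2m$. Suppose either that they are independent, or that $M_i=M_{i,\pi(i)}$ for a deterministic array and a uniform permutation $\pi$. Put $\hat\Sigma=\sum_iM_i$ and $\Sigma=E\hat\Sigma$. Then
\begin{equation}\label{root1}
[\hat\Sigma^{1/2}-\Sigma^{1/2}]_s\le C\{s+\log(2m)\},\qquad s\ge1,
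\end{equation}
and, for every linear map $R:\R^r\to V$,
\begin{equation}\label{root2}
\big[W\{\gamma(R\hat\Sigma R^\top),\gamma(R\Sigma R^\top)\}\big]_q\le C\ell_m^{3/2}E\|Rg\|.
\end{equation}
\end{lem}

\begin{proof}
The spectrum of $A=(\Sigma+I)^{1/2}$ lies in $[1,\beta]$, where $\beta=\sqrt{m+1}$. The linear map $\JJ(M)=\int_0^\infty e^{-tA}Me^{-tA}\dd t$ satisfies $A\JJ(M)+\JJ(M)A=M$. Hence, with $\Xi=\JJ(\hat\Sigma-\Sigma)$,
$$
(A+\Xi)^2=\hat\Sigma+I+\Xi^2 .
$$
All eigenvalues of $A+\Xi$ are at least $-\|\Xi\|$. Thus $A+\Xi$ is within $2\|\Xi\|$ of the positive square root of the right-hand side. Positive semidefinite matrices satisfy $\|\Gamma_1^{1/2}-\Gamma_2^{1/2}\|\le\|\Gamma_1-\Gamma_2\|^{1/2}$, by operator monotonicity of the square root. It follows that
\begin{equation}\label{linear}
\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|\le(1+\|\Xi\|^2)^{1/2}+2\|\Xi\|+\|\Xi\|+1\le2+4\|\Xi\|.
\end{equation}

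We bound $\Xi=\sum_i\JJ(M_i)-E\sum_i\JJ(M_i)$ by (R2). Clearly $0\preceq\JJ(M_i)\preceq I/2$. To bound the variance, fix a unit vector $z$ and put
$$z_a=(A+aI)^{-1}z,\qquad \chi_i(a)=z_a^\top M_iz_a.$$
Let $(u_j)$ be an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_j$. The equation for $\JJ$ gives $u_j^\top\JJ(M_i)z=u_j^\top M_iz_{\lambda_j}$. By the Cauchy--Schwarz inequality and the trace bound,
$$
|\JJ(M_i)z|^2\le\sum_j(u_j^\top M_iu_j)\chi_i(\lambda_j)\le\max_{1\le a\le\beta}\chi_i(a)\le\chi_i(1)+\int_1^\beta|\chi_i'(a)|\,\dd a.
$$
With $\tilde z_a=a(A+aI)^{-2}z$,
$$|\chi_i'(a)|=\frac2a|z_a^\top M_i\tilde z_a|\le\frac1a(z_a^\top M_iz_a+\tilde z_a^\top M_i\tilde z_a).$$
Now $\sum_iEM_i\preceq A^2$, $|Az_a|\le1$ and $|A\tilde z_a|\le1$. Summing over $i$ and taking expectations gives
$$\sum_iE\JJ(M_i)^2\preceq(1+2\log\beta)I.$$
Center each $\JJ(M_i)$ at its mean in the independent case, and at the average of the whole array in the permutation case. Either centering decreases the left-hand side. By (R2), $\Pr(\|\Xi\|\ge t)\le4me^{-ct}$ for $t\ge1+\log(m+1)$. With~(\ref{linear}), this proves~(\ref{root1}).

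To obtain~(\ref{root2}), couple the two laws through $R\hat\Sigma^{1/2}g$ and $R\Sigma^{1/2}g$, and use~(\ref{gaussian}).
\end{proof}

\begin{lem}\label{embed}
Let $c_1,\dots,c_m\in\R^r$ have length at most one, with $r\le2m$. Let $R:\R^r\to V$ be linear and put $y_i=Rc_i$. Then
$$
W\Big\{\LL\Big(\sum_{i=1}^mZ_iy_i\Big),\gamma\Big(\sum_{i=1}^my_i^{\otimes2}\Big)\Big\}\le C\ell_m^3\,E\|Rg\|.
$$
In particular, this holds with an absolute constant when the $Z_i$ are random signs.
\end{lem}

\begin{proof}
Write $\ell=\ell_m$. By Skorokhod's embedding, we may take $Z_i=B_i(\tau_i)$. Here the pairs $(B_i,\tau_i)$ are i.i.d., $B_i$ is a Brownian motion, $\tau_i$ is its exit time from an independent random interval, and $E\tau_i=1$. Apart from a possible atom at the origin, the endpoints $a<0<a'$ have a law proportional to $(a'-a)\Pr(Z_1\in\dd a)\Pr(Z_1\in\dd a')$. The length $L$ of the interval therefore has an exponential tail. Given the interval, $\tau_i$ exceeds $t$ with probability at most $Ce^{-ct/L^2}$. Hence
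\begin{equation}\label{tau}
\Pr(\tau_i>t)\le C\exp(-ct^{1/3}).
\end{equation}

The martingale $\sum_ic_iB_i(t\wedge\tau_i)$ has covariation density $\Sigma_t=\sum_i\1(\tau_i>t)c_i^{\otimes2}$. On an extended space, it can be written as $\int_0^t\Sigma_s^{1/2}\dd\mathbf B_s$ for an $r$-dimensional Brownian motion $\mathbf B$. The vector $\int_0^\infty(E\Sigma_t)^{1/2}\dd\mathbf B_t$ has law $\gamma(\sum_ic_i^{\otimes2})$. It is therefore enough to bound $[R\Delta]_q$, where
$$
\Delta=\int_0^\infty\Phi_t\,\dd\mathbf B_t,\qquad\Phi_t=\Sigma_t^{1/2}-(E\Sigma_t)^{1/2}.
$$

Let $J=\int_0^\infty\|\Phi_t\|^2\dd t$. By~(\ref{tau}), we can choose $t_0=C\ell^3$ such that $m\Pr(\tau_1>t_0)\le1$ and $mE(\tau_1-t_0)_+\le1$. By~(\ref{root1}) and Minkowski's inequality, the integral over $[0,t_0]$ has $L_{2q}$ norm at most $C\ell^5$. Since $\|\Phi_t\|^2\le\sum_i\1(\tau_i>t)+m\Pr(\tau_1>t)$, the remaining integral is at most $1+N_0\max_i\tau_i$, where $N_0=\#\{i:\tau_i>t_0\}$. The variable $N_0$ is binomial with mean at most one, so $[N_0]_{4q}\le Cq$. Also, $[\max_i\tau_i]_{4q}\le C\ell^3$ by~(\ref{tau}). Thus
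$$\sigma^2:=[J]_{2q}\le C\ell^5.$$

For $j\ge0$, stop the integral defining $\Delta$ when $\int_0^t\|\Phi_s\|^2\dd s$ first exceeds $4^j\sigma^2$. Call the result $\Delta_j$ and its total covariation $Q_j$, so that $Q_j\preceq4^j\sigma^2I$. The associated complex exponential martingales are bounded, and so $E\exp(\mathrm i\,\xi^\top\Delta_j+\xi^\top Q_j\xi/2)=1$ for all $\xi\in\R^r$. Consequently, for $g$ independent of everything else, $\Delta_j+(4^j\sigma^2I-Q_j)^{1/2}g$ has law $\gamma(4^j\sigma^2I)$. Jensen's inequality gives $[R\Delta_j]_{2q}\le2^j\sigma[Rg]_{2q}$.

Finally, $\Delta=\Delta_j$ on $\{J\le4^j\sigma^2\}$, and $\Pr(J>4^{j-1}\sigma^2)^{1/(2q)}\le4^{1-j}$. By the Cauchy--Schwarz inequality,
$$
[R\Delta]_q\le\sigma[Rg]_{2q}\Big(1+\sum_{j\ge1}2^j4^{1-j}\Big)\le C\ell^3E\|Rg\|. \qedhere
$$
\end{proof}

The factorization in (R1) is available only for finitely many points. The next proof therefore compares each sample with one twice as large, and never directly with $P$.

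\begin{lem}\label{core}
Let $h:\R^d\to\R^p$ be Borel with $|h|\le b_n$, and measure processes in the norm $\|z\|=\|z\|_\FF+|zh|$.
\begin{enumerate}[(i)]
\item There is a sample $\tilde\X$ from $P$, independent of $\X$, whose empirical process satisfies $[\Gn''-\tilde\G_n]_q\le Cr_n$.
\item If $\FF$ is $P$-Donsker, there are $P$-Brownian bridges $\G_P$ and $\G_P'$, the second independent of $(\X,\G_P)$, with $[\Gn-\G_P]_q+[\Gn''-\G_P']_q\le C\bar r_n$.
\end{enumerate}
\end{lem}

\begin{proof}
Assume until Step 6 that $\FF$ is finite. Identify a process $z$ with the vector $((zf)_{f\in\FF},zh)$ of $V=\R^\FF\times\R^p$. Extend the sample to an infinite i.i.d.\ sequence and put
$$
Y_i=\delta_{X_i}-P,\qquad\bar Y_m=\frac1m\sum_{i=1}^mY_i,\qquad\hat\Sigma_m=\frac1m\sum_{i=1}^mY_i^{\otimes2},\qquad\gamma_m=\gamma(\hat\Sigma_m).
$$
Thus $\G_m=\sqrt m\,\bar Y_m$, and $\gamma_m$ is a random normal law.

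\medskip\noindent\emph{Step 1: factorization.} Fix $x_1,\dots,x_m$. Apply (R1), with $D=D_m+1$, to the norm $\mathcal N(a)=\|\sum_ia_i\delta_{x_i}\|_\FF+m^{-1}\sum_i|a_i|$. Define $c_i=3^{-1/2}(Te_i,h(x_i)/b_n,1)$ and
$$
R(u,v,t)=\sqrt3\,\Big\{\Big(\sum_i(T^{-1}u)_i\,\delta_{x_i}|_\FF,\ b_nv\Big)-tP\Big\}.
$$
Then
\begin{equation}\label{factor}
|c_i|\le1,\qquad Rc_i=\delta_{x_i}-P,\qquad E\|Rg\|\le\Lambda_m:=C(D_m+b_n)\log^{5/2}(2m).
\end{equation}
Restricting $R$ to the span of the $c_i$ does not increase $E\|Rg\|$, so its domain may be taken of dimension at most $m$. We use~(\ref{factor}) only to prove inequalities for fixed points, so no measurable choice of $R$ is needed.

Since $\|\sum_ic_i^{\otimes2}\|\le m$, (\ref{gaussian}) shows that every realization of $\gamma_m$ has $L_q$ norm at most $C\sqrt q\,\Lambda_m$. Gaussian symmetrization then gives
\begin{equation}\label{mean}
[\bar Y_m]_q\le C\sqrt q\,\Lambda_m/\sqrt m.
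\end{equation}

\medskip\noindent\emph{Step 2: a deterministic reference law.} Swap $Y_i$ and $Y_{m+i}$ with probability $1/2$, independently for $i\le m$. This preserves the law of the sample and leaves $\hat\Sigma_{2m}$ unchanged. Given the original $2m$ points, the new value of $m\hat\Sigma_m$ is $R(\sum_iM_i)R^\top$, where the $M_i$ are independent and uniform on $\{c_i^{\otimes2},c_{m+i}^{\otimes2}\}$. Its conditional mean is $m\hat\Sigma_{2m}$. By~(\ref{root2}),
\begin{equation}\label{half}
[W(\gamma_m,\gamma_{2m})]_q\le C\ell_m^{3/2}\Lambda_{2m}/\sqrt m.
\end{equation}

Put $n_k=2^kn$ and $a_k=\ell_{n_k}^3\Lambda_{2n_k}/\sqrt{n_k}$. Let $\gamma_n'$ be the analogue of $\gamma_n$ built from $Y_{n+1},\dots,Y_{2n}$. It is independent of $\gamma_n$, and (\ref{half}) applied to both halves gives $[W(\gamma_n,\gamma_n')]_q\le Ca_0$. By Fubini's theorem, some fixed realization $\gamma^*$ of $\gamma_n'$ satisfies $[W(\gamma_n,\gamma^*)]_q\le Ca_0$. Using~(\ref{half}) again,
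\begin{equation}\label{ref}
[W(\gamma_{n_{k+1}},\gamma^*)]_q\le C\sum_{j=0}^ka_j,\qquad k\ge0.
\end{equation}
As $\hat\Sigma_m\to EY_1^{\otimes2}$ almost surely, Fatou's lemma also yields
\begin{equation}\label{bridge}
W\{\gamma^*,\LL(\G_P)\}\le C\sum_{j\ge0}a_j\le C\bar r_n.
\end{equation}

\medskip\noindent\emph{Step 3: the multiplier process.} We have $\Gn''=n^{-1/2}\sum_iZ_iY_i-(\sqrt n\bar Z)\bar Y_n$. The factor $\sqrt n\bar Z$ is independent of $\bar Y_n$ and satisfies $[\sqrt n\bar Z]_q\le Cq$. Apply Lemma~\ref{embed} given $\X$, then~(\ref{mean}) and the definition of $\gamma^*$. Since $D_{2n}\le2D_n$,
\begin{equation}\label{boot}
\big[W\{\LL(\Gn''\mid\X),\gamma^*\}\big]_q\le Ca_0\le Cr_n.
\end{equation}

\medskip\noindent\emph{Step 4: a recursion for the empirical process.} Let $m=n_k$. Take random signs $\epsilon_i$ and a uniform permutation $\pi$ of $\{1,\dots,m\}$, independent of each other and of the sample. Put
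$$
U=\frac1{\sqrt m}\sum_{i=1}^m\epsilon_i\,\frac{Y_i-Y_{m+\pi(i)}}2 .
$$
Then $2^{-1/2}\G_{2m}+U$ is $m^{-1/2}$ times a sum of $m$ distinct terms $Y_j$, chosen independently of their values. It therefore has the law of $\G_m$.

Condition on $Y_1,\dots,Y_{2m}$ and use~(\ref{factor}) for these $2m$ points. For fixed $\pi$, apply Lemma~\ref{embed} to the vectors $(c_i-c_{m+\pi(i)})/2$. Then apply the permutation case of~(\ref{root2}) to $M_{ij}=\{(c_i-c_{m+j})/2\}^{\otimes2}$. It follows that the conditional law of $U$ is within $Ca_k$ of $\gamma(\Gamma)$, where
$$
\Gamma=\frac1{4m^2}\sum_{i,j=1}^m(Y_i-Y_{m+j})^{\otimes2}.
$$
If $\mu$ and $\mu'$ are the averages of the two halves of $Y_1,\dots,Y_{2m}$, then
$$
\Gamma+\tfrac18(\mu+\mu')^{\otimes2}=\tfrac12\hat\Sigma_{2m}+\tfrac18(\mu-\mu')^{\otimes2}.
$$
Adding $y^{\otimes2}$ to a covariance moves the normal law by at most $\sqrt q\,\|y\|$. So~(\ref{mean}) gives $[W\{\gamma(\Gamma),\gamma(\hat\Sigma_{2m}/2)\}]_q\le Ca_k$.

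Let $G^*$ have law $\gamma^*$ and be independent of the sample. The preceding bounds and~(\ref{ref}) show that
$$
W\big\{\LL(\G_m),\LL\big(2^{-1/2}(\G_{2m}+G^*)\big)\big\}\le C\sum_{j=0}^ka_j.
$$
The sum of two independent copies of $2^{-1/2}G^*$ has law $\gamma^*$. Hence $w_k=W\{\LL(\G_{n_k}),\gamma^*\}$ satisfies
\begin{equation}\label{rec}
w_k\le2^{-1/2}w_{k+1}+C\sum_{j=0}^ka_j.
\end{equation}

\medskip\noindent\emph{Step 5: solving the recursion.} Let $k_0=\lceil3\log_2n\rceil$ and $M=n_{k_0}\ge n^4$. Choosing signs separately on blocks of $n$ points shows that $D_{2^jn}\le2^jD_n$. Thus $2^{-j/2}a_j\le C(D_n+b_n)n^{-1/2}\log^{11/2}n$ for $j<k_0$. Iterating~(\ref{rec}),
$$
w_0\le2^{-k_0/2}w_{k_0}+C\sum_{j<k_0}2^{-j/2}a_j\le\sqrt n\,[\bar Y_M]_q+n^{-3/2}[G^*]_q+Cr_n.
$$
By Step 1, the middle term is at most $Cr_n$.

To bound the first term, suppose that $n$ points are $t$-shattered. For any signs $\epsilon_i$, there are then $f,f'\in\FF$ with $\sum_i\epsilon_i(f-f')(x_i)\ge2nt$, and so $D_n\ge nt$. Hence (R3) applies with $t=C(D_n+1)/n$, for $C$ large, provided that $t<1$. Symmetrization and the maximal inequality for a finite class give
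$$
E\|\mathbb P_M-P\|_\FF\le C\big\{t+\sqrt{n\log(2n)/M}\big\}\le C(D_n+1)/n.
$$
This bound is trivial if $t\ge1$. Moreover, $E|(\mathbb P_M-P)h|\le b_n/\sqrt M$, and the bounded differences inequality gives $[\bar Y_M]_q\le E\|\bar Y_M\|+Cb_n\sqrt{q/M}$. We conclude that
\begin{equation}\label{emp}
W\{\LL(\Gn),\gamma^*\}\le Cr_n.
\end{equation}

\medskip\noindent\emph{Step 6: the couplings.} Given $\X$, couple $\LL(\Gn''\mid\X)$ and $\LL(\Gn)$ optimally. Using regular conditional distributions, lift this to a coupling of $\mathbf Z=(Z_1,\dots,Z_n)$ with a sample $\tilde\X$. The conditional law of $\tilde\X$ given $\X$ is $P^n$, so the two samples are independent. For finite $\FF$, (i) now follows from~(\ref{boot}) and~(\ref{emp}).

For general $\FF$, apply this to finite classes increasing to $\FF_0$. Their discrepancies are at most those of $\FF$. The resulting laws of $(\X,\mathbf Z,\tilde\X)$ all have the same $(\X,\mathbf Z)$ and $(\X,\tilde\X)$ marginals, so a subsequence converges weakly to a law with these marginals. Fix a finite subclass. The restrictions of $\Gn''$ and $\tilde\G_n$ to this subclass and to $h$ are Borel functions of $(\X,\mathbf Z)$ and of $\tilde\X$, respectively. Since the marginals are fixed, Lusin's theorem shows that these restrictions converge jointly in law along the subsequence. The moment bound thus holds in the limit for every finite subclass. It extends to $\FF_0$ by monotone convergence, and to $\FF$ by pointwise measurability.

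For (ii), use~(\ref{bridge}) as well, and replace $\tilde\X$ by a Gaussian element of the Polish space $\R^{\FF_0}\times\R^p$. The same argument gives $\G_P'$, independent of $\X$, and separately a coupling of $\X$ with $\G_P$. Make $\G_P$ conditionally independent of $(\mathbf Z,\G_P')$ given $\X$. As $\FF$ is $P$-Donsker, both bridges are almost surely uniformly continuous on $\FF_0$ for the $L_2(P)$ semimetric, and they extend to $\FF$.
\end{proof}

The last lemma serves for the lower bound.

\begin{lem}\label{walk}
Let $S_0$ be a set of at most $n$ points, let $\eta\in(0,1]$ and let $\kappa\ge1$. Suppose that for every nonempty $S\subset S_0$ there is $v\in[-1,1]^S$ with $\sum_xv_x^2\ge\eta|S|$ and $\|\sum_xv_x\delta_x\|_\FF\le\kappa$. Then there are signs such that $\|\sum_{x\in S_0}\epsilon_x\delta_x\|_\FF\le C\kappa\eta^{-1}\log n$.
\end{lem}

\begin{proof}
For $z\in(-1,1)^{S_0}$, put $\Psi(z)=\sum_x(1-z_x^2)^{1/2}$. For $k\ge0$, let $v^{(k)}$ be the vector that the hypothesis provides for
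$$S^{(k)}=\{x:2^{-k-1}<1-|z_x|\le2^{-k}\},$$
extended by zero. Put $y=\sum_k2^{-k-1}v^{(k)}$. Then $z\pm y\in(-1,1)^{S_0}$ and $\|\sum_xy_x\delta_x\|_\FF\le\kappa$.

For $x\in S^{(k)}$, the second derivative of $(1-t^2)^{1/2}$ is at most $-(3\cdot2^{-k})^{-3/2}$ between $z_x-y_x$ and $z_x+y_x$. Also, $(1-z_x^2)^{1/2}\le2^{(1-k)/2}$. Hence
$$
\tfrac12\{\Psi(z+y)+\Psi(z-y)\}\le\Psi(z)-c\eta\sum_k2^{(1-k)/2}|S^{(k)}|\le(1-c\eta)\Psi(z).
$$
Start from $z=0$ and always move to whichever of $z\pm y$ has the smaller $\Psi$. After $C\eta^{-1}\log n$ moves, $\sum_x(1-|z_x|)\le\Psi(z)\le1$. Rounding each $z_x$ to a nearest sign then adds at most one to the norm.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{copy}]
A bound holds in the sense of $O_*$ if it fails only on an event of one of the following kinds:
\begin{itemize}
\item an event of probability at most $Cn^{-1/2}$ that is determined by $\X$ or independent of $\X$;
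\item any event of probability at most $C/n$, by Markov's inequality.
\end{itemize}
Bounds in this sense can be added and multiplied. We may assume that $Kn^{-1/2}\log n\le1/K$, since otherwise $n$ is bounded and there is nothing to prove. For a process $z$, write $(Lz)f=zf-z\psi^\top\dot P_{\theta_0}f$.

By (B1), $|P_\theta f-P_{\theta_0}f-(\theta-\theta_0)^\top\dot P_{\theta_0}f|\le K|\theta-\theta_0|^2$ on $B$. So, by (B3) and (B4), outside an event of probability $2Kn^{-1/2}$ determined by the sample,
\begin{equation}\label{lin1}
\|\Fb_n-L\Gn\|_\FF\le Cn^{-1/2}\log^2n.
\end{equation}
The same holds for any other sample from $P$.

Next, let $\varphi$ be a function that may depend on $\X$. Then $\Gn''\varphi=n^{-1/2}\sum_iZ_i\{\varphi(X_i)-\Pn\varphi\}$. By Bernstein's inequality, $|\Gn''\varphi|\le C(\Pn|\varphi|^2)^{1/2}\log n$ with conditional probability at least $1-1/n$. Take $\varphi=\psi$ and $\varphi=\psi_{\theta_n}-\psi$, and note that $\Pn\bar\psi^2=O_*(1)$ by Chebyshev's inequality. When $\theta_n\in B$,
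$$\|\Fb_n''-L\Gn''\|_\FF\le K|\Gn''(\psi_{\theta_n}-\psi)|+K|\theta_n-\theta_0|\,|\Gn''\psi|.$$
Using only (B1)--(B3), we obtain
\begin{equation}\label{lin2}
\|\Fb_n''-L\Gn''\|_\FF=O_*(n^{-1/2}\log^2n).
\end{equation}

Apply Lemma~\ref{core}(i) with $h=\psi\1(|\psi|\le b_n)$. Since $q=2\log n$, Markov's inequality gives $\|\Gn''-\tilde\G_n\|\le Cr_n$ with probability at least $1-n^{-2}$. By~(\ref{bn}), each of the two samples contains a point with $|\psi|>b_n$ with probability at most $n^{-1/2}$. If neither does, then $\Gn''(\psi-h)=0$ and $|\tilde\G_n(\psi-h)|=\sqrt n|P(\psi-h)|\le b_n/n$. Thus $\|L\Gn''-L\tilde\G_n\|_\FF=O_*(r_n)$. Combine this with~(\ref{lin2}), and with~(\ref{lin1}) for $\tilde\X$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{gauss}]
Apply Lemma~\ref{core}(ii) with the same $h$. Extend each bridge to the components of $\psi$, using its conditional law and independent randomization. Put $\Fb=L\G_P$ and $\Fb'=L\G_P'$.

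By~(\ref{bn}), $E|\G_P(\psi-h)|^4\le3b_n^4n^{-3}$. Hence $|\G_P(\psi-h)|\le b_n/\sqrt n$ with probability at least $1-3/n$, and likewise for $\G_P'$. Treating $\Gn(\psi-h)$ and $\Gn''(\psi-h)$ as in the previous proof, we get
$$\|L\Gn-\Fb\|_\FF+\|L\Gn''-\Fb'\|_\FF=O_*(\bar r_n).$$
The two claims follow from~(\ref{lin2}) and~(\ref{lin1}).
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{lower}]
The upper bound follows from Proposition~\ref{copy}. For the lower bound, we may assume that $\rho_n<1/100$. Fix $\rho\in(\rho_n,1/100)$ and a nonempty set $S$ as in~(\ref{model}).

Both processes lie in a finite-dimensional subspace of $\ell^\infty(\FF)$. By Strassen's theorem, $(\X,\mathbf Z)$ can be coupled with a sample $\tilde\X$ so that $\|\tilde\Fb_n-\Fb_n''\|_\FF\le\rho$ with probability at least $0.99$. The process $\nu=\sqrt n(\tilde\Fb_n-\Fb_n'')$ is given by a signed measure on $S\cup\{x',x''\}$. The parameter affects only the masses at $x'$ and $x''$, so
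\begin{equation}\label{mass}
\nu\{x\}=\#\{i:\tilde X_i=x\}-\frac12-\sum_{i:X_i=x}(Z_i-\bar Z),\qquad x\in S.
\end{equation}
In particular, $|\nu\{x\}|\ge1/2$ whenever $x$ does not occur in $\X$. Each $x\in S$ occurs in $\X$ with probability at most $1/2$. By Markov's inequality, with probability at least $1/3$, at least $|S|/4$ points of $S$ do not occur.

The numbers of occurrences of $x\in S$ in either sample, and the sums $\sum_{i:X_i=x}|Z_i|$, have uniformly bounded exponential moments. Also, $\Pr(|\bar Z|>10)\le0.01$. A union bound gives a constant $C_1\ge1$ such that $\max_{x\in S}|\nu\{x\}|\le C_1\log n$ with probability at least $0.9$.

These three events intersect. Dividing a suitable realization of $\nu$ by $C_1\log n$, we find $v\in[-1,1]^S$ and $(s',s'')\in\R^2$ with
\begin{equation}\label{rough}
\sum_xv_x^2\ge\frac{|S|}{16C_1^2\log^2n},\qquad
\Big\|\sum_xv_x\delta_x+s'\delta_{x'}+s''\delta_{x''}\Big\|_\FF\le\frac{3\rho\sqrt n}{\log n}.
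\end{equation}

We now remove $s'$ and $s''$. If $|S|\ge3$, split $S$ into three parts of size at least $|S|/5$, and apply~(\ref{rough}) to each part. The three pairs $(s',s'')$ satisfy a linear relation whose largest coefficient has modulus one. Combine the three vectors $v$ with these coefficients. If $|S|\le2$, take $v\equiv1$. The hypothesis of Lemma~\ref{walk} then holds for any set $S_0$ of at most $n$ points other than $x'$ and $x''$, with
$$\eta=(80C_1^2\log^2n)^{-1},\qquad\kappa=2+9\rho\sqrt n/\log n.$$
In~(\ref{Dn}), repeated points can be cancelled in pairs, after which $x'$ and $x''$ contribute at most 2. Therefore
$$D_n\le C(\log^3n+\rho\sqrt n\log^2n).$$
Letting $\rho$ decrease to $\rho_n$ proves the lower bound.

Suppose now that $\rho_n$ is defined with the limit process in place of $\Fb_n''$. Take independent copies $\Fb$ and $\Fb'$ of that process. The three processes $\cos(2\pi j/3)\Fb+\sin(2\pi j/3)\Fb'$, $j=1,2,3$, have the law of $\Fb$ and sum to zero. Couple each with a copy $\Fb_{n,j}$ of $\Fb_n$, and put $\nu=\sqrt n\sum_j\Fb_{n,j}$. Then $\|\nu\|_\FF\le3\rho\sqrt n$ with probability at least $0.97$. For $x\in S$, the mass $\nu\{x\}$ is a sum of three counts minus $3/2$, so its modulus is at least $1/2$. Thus~(\ref{rough}) holds again, and the rest of the proof is unchanged.

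For the last assertion, take $S=\{x\}$ with $f(x)=1$. By~(\ref{mass}), under any coupling, $|\tilde\Fb_nf-\Fb_n''f|\ge1/(2\sqrt n)$ with probability at least $1/2$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{level}]
Let $p^*=\Pr\{\phi(\Fb_n'')\ge T_n\mid\X\}$ and use the coupling of Proposition~\ref{gauss}. Let $\varepsilon$ be a sufficiently large multiple of $\bar r_n$. Since $\Fb'$ is independent of $\X$, with probability at least $1-\varepsilon$,
$$
1-H\{\phi(\Fb)+2\varepsilon\}-\varepsilon\le p^*\le1-H\{\phi(\Fb)-2\varepsilon\}+\varepsilon.
$$
On this event, $|\min(p^*,7/8)-\min(U,7/8)|\le C'\varepsilon$, where $U=1-H\{\phi(\Fb)\}$ is standard uniform. After enlarging $C'$, we get $|\Pr(p^*<t)-t|\le C'\bar r_n$ for $t\in[0,3/4]$.

Given $\X$, the variable $N\hat p$ is binomial with parameters $N$ and $p^*$. Hence $\Pr(\hat p\le\alpha)=\Pr(p^*<U^*)$, where $U^*$ is the order statistic of rank $\lfloor N\alpha\rfloor+1$ in an independent uniform sample of size $N$. Its mean is $(\lfloor N\alpha\rfloor+1)/(N+1)$, and $\Pr(U^*>3/4)\le e^{-N/8}$ by Hoeffding's inequality. Conditioning on $U^*$ completes the proof.
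\end{proof}

\section{Discrepancy bounds for classes of functions}\label{disc}

Here the constants may depend on the class. Given at most $n$ points, start from the zero vector and work in rounds. In each round, at least half of the $m$ coordinates still in $(-1,1)$ are moved to $\pm1$ and frozen. When $m$ falls below a constant, the remaining coordinates are rounded at bounded cost. We view functions as vectors in $\R^m$, and write $z$ for the current values of the active coordinates.

Suppose that~(\ref{VC}) holds. The partial coloring lemma of Lovett and Meka (2015), with a compactness argument, gives the following. If $v_j\in\R^m$ and $t_j\ge0$ satisfy $\sum_je^{-t_j^2/16}\le m/16$, then some $z'\in[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$ and $|v_j^\top(z'-z)|\le t_j|v_j|$ for all $j$.

Let $Q$ be uniform on the active points. In $L_2(Q)$, take a coarse net of $\FF$ with at most $m/32$ elements and radius $Cm^{-1/u}$, and a fine net with at most $Cm^u$ elements and radius $1/m$. Use $t_j=0$ for the coarse elements. Use $t_j=C\sqrt{\log m}$ for the difference between each fine element and a nearest coarse one. Then
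$$|f^\top(z'-z)|\le Cm^{1/2-1/u}\sqrt{\log m}+2,\qquad f\in\FF.$$
Summing over the rounds gives $D_n\le Cn^{1/2-1/\max(u,2)}\log^{3/2}n$.

For the H\"older ball, partition $[0,1]^d$ into about $cm$ equal cubes. For $c$ small, the piecewise polynomials of degree less than $s$ form a space of dimension at most $m/2$. They approximate each $f$ uniformly to within $Cm^{-s/d}$. Let $z'$ be a vertex of the polytope of points of $[-1,1]^m$ whose difference with $z$ is orthogonal to this space. At least $m/2$ of its coordinates are $\pm1$, and $|f^\top(z'-z)|\le Cm^{1-s/d}$. Since $s<d$, summing gives $D_n\le Cn^{1-s/d}$. Conversely, disjoint bumps of height $cn^{-s/d}$ centered at $n$ grid points can match any choice of signs, so $D_n\ge cn^{1-s/d}$.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Alexander, R. (1990). Geometric methods in the study of irregularities of distribution. \emph{Combinatorica} 10, 115--136.
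\item Beck, J. (1985). Lower bounds on the approximation of the multivariate empirical process. \emph{Z. Wahrsch. Verw. Gebiete} 70, 289--306.
\item Berthet, P. and Mason, D.~M. (2006). Revisiting two strong approximation results of Dudley and Philipp. In \emph{High Dimensional Probability}, IMS Lecture Notes 51, 155--172.
\item Bhattacharya, R.~N. and Ghosh, J.~K. (1978). On the validity of the formal Edgeworth expansion. \emph{Ann. Statist.} 6, 434--451.
\item Bogachev, V.~I. (1998). \emph{Gaussian Measures}. American Mathematical Society.
\item Burke, M.~D. (2000). Multivariate tests-of-fit and uniform confidence bands using a weighted bootstrap. \emph{Statist. Probab. Lett.} 46, 13--20.
\item Cattaneo, M.~D., Masini, R.~P. and Underwood, W.~G. (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.
\item Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
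\item Dadush, D., Nikolov, A., Talwar, K. and Tomczak-Jaegermann, N. (2018). Balancing vectors in any norm. \emph{Proc. 59th IEEE FOCS}, 1--10.
\item Durbin, J. (1973). Weak convergence of the sample distribution function when parameters are estimated. \emph{Ann. Statist.} 1, 279--290.
\item Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48, 2494--2524.
\item Horv\'ath, L., Kokoszka, P. and Steinebach, J. (2000). Approximations for weighted bootstrap processes with an application. \emph{Statist. Probab. Lett.} 48, 59--70.
\item Kojadinovic, I. and Yan, J. (2012). Goodness-of-fit testing based on a weighted bootstrap: A fast large-sample alternative to the parametric bootstrap. \emph{Canad. J. Statist.} 40, 480--500. arXiv:1202.5682.
\item Koml\'os, J., Major, P. and Tusn\'ady, G. (1975). An approximation of partial sums of independent RV's and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32, 111--131.
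\item Lopes, M.~E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: Near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.
\item Lovett, S. and Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.} 44, 1573--1582.
\item Mackey, L., Jordan, M.~I., Chen, R.~Y., Farrell, B. and Tropp, J.~A. (2014). Matrix concentration inequalities via the method of exchangeable pairs. \emph{Ann. Probab.} 42, 906--945.
\item Massart, P. (1989). Strong approximation for multivariate empirical and related processes, via KMT constructions. \emph{Ann. Probab.} 17, 266--291.
\item Matou\v sek, J. (1995). Tight upper bounds for the discrepancy of half-spaces. \emph{Discrete Comput. Geom.} 13, 593--601.
\item Matou\v sek, J. (1999). \emph{Geometric Discrepancy}. Springer.
\item Matou\v sek, J., Welzl, E. and Wernisch, L. (1993). Discrepancy and approximations for bounded VC-dimension. \emph{Combinatorica} 13, 455--466.
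\item Mendelson, S. and Vershynin, R. (2003). Entropy and the combinatorial dimension. \emph{Invent. Math.} 152, 37--55.
\item Rio, E. (1994). Local invariance principles and their application to density estimation. \emph{Probab. Theory Related Fields} 98, 21--45.
\item Stute, W., Gonz\'alez Manteiga, W. and Presedo Quindimil, M. (1993). Bootstrap based goodness-of-fit tests. \emph{Metrika} 40, 243--256.
\item Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
\item van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.
\end{list}

\end{document}
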